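# Inertial Dynamics with Shocks in Convex Polyhedra: Exact Angle Conditions for Existence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study second-order dynamics in a convex polyhedron of $\mathbb R^d$ with nonempty interior. Shocks are frictionless and obey the Newton–Moreau law with restitution coefficient $e\in[0,1]$. We prove that the Cauchy problem is solvable for all smooth forces and all admissible initial data if and only if every dihedral angle is at most $\pi/2$ (for $e=0$), equal to $\pi/2$ (for $0<e<1$), or of the form $\pi/(2m)$ (for $e=1$). The main new part is necessity. At any other angle, we construct a $C^\infty$ force and an initial state from which no solution starts. For $d\ge3$, the force can consist of a prescribed smooth viscous damping and the negative gradient of a smooth strongly convex function. At an obtuse angle, existence is not restored by any single-valued corner rule that is continuous, positively homogeneous and does not increase the speed. We apply these results to the stiff limit of the dynamics of Maingé and Weng-Law inside the graph of the normal cone. In a polyhedron, its cluster points obey the inelastic Newton–Moreau law for all data exactly when no dihedral angle is obtuse.

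**Keywords** Inertial dynamics · Differential inclusions · Shock laws · Nonexistence · Geometric damping · Singular limit

**Mathematics Subject Classification** 34A60 · 37N40 · 70F35 · 90C25

## 1 Introduction

Let $C\subset\mathbb R^d$, $d\ge2$, be a closed convex set with nonempty interior, and let $g$ be a smooth convex function. The inertial approach to the problem

$$\min_{x\in C}g(x)\tag{1.1}$$

lets a damped particle move in $C$ under the force $-\nabla g$. The particle hits the boundary, so a shock law has to be chosen.

Maingé and Weng-Law [14] avoid this choice. They put the inertia on $x+\sigma\xi$, where $(x,\xi)$ moves in the graph of the subdifferential of the objective. Their trajectories are feasible and uniquely determined, and their numerical results improve as a stiffness parameter $\kappa$ grows. One is led to ask what remains as $\kappa\to\infty$. The expected answer is Moreau's dynamics with inelastic shocks.

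We show that the answer depends on the angles of $C$, because the expected limit problem may have no solution at all. We determine, for every restitution coefficient, the polyhedra in which this happens.

**Notations** We write $T(x)$ and $N(x)$ for the tangent and normal cones to $C$ at $x$, and $P_K$ for the Euclidean projection onto $K$. The one-sided limits of a function $u$ of bounded variation are $u^\pm$. A *ridge* of a polyhedron is a face of dimension $d-2$. The interior angle between the two facets containing it is its *dihedral angle*.

### 1.1 The Second-Order System with Shocks

Given $e\in[0,1]$, the Newton–Moreau problem [16] is

$$\ddot x+N(x)\ni F(t,x,\dot x),\tag{1.2a}$$

$$\dot x^+=P_{T(x)}\dot x^--e\,P_{N(x)}\dot x^-.\tag{1.2b}$$

Precise definitions are given in §2. On a facet, (1.2b) multiplies the normal velocity by $-e$. The forces $F=-\alpha(t)\dot x-\nabla g(x)$ give the heavy ball dynamics for (1.1) when $\alpha$ is constant, and Nesterov's dynamics when $\alpha(t)=3/(t+t_0)$ with $t_0>0$.

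### 1.2 A First-Order System Inside the Graph

For $\kappa,\omega>0$, consider

$$\zeta\in N(x),\qquad \frac{d}{dt}(x+\zeta)=w-(\kappa+\omega)\zeta,\qquad \dot w=F(t,x,w)-\kappa\omega\zeta,\tag{1.3}$$

with $x(0)=x_0$, $\zeta(0)=0$ and $w(0)=u_0$. Since $x=P_C(x+\zeta)$, this is a Lipschitz differential equation for $(x+\zeta,w)$, with a unique global solution. It satisfies

$$\frac{d^2}{dt^2}(x+\zeta)+(\kappa+\omega)\dot\zeta+\kappa\omega\zeta=F.$$

This is the model of [14] for the indicator function of $C$, with $\zeta=\sigma\xi$ and with the smooth terms collected in $F$. The coefficients $\kappa+\omega$ and $\kappa\omega$ are the limiting values found in [14, Proposition 4.3]. By the *stiff limit* we mean $\kappa,\omega\to\infty$.

### 1.3 Relation to Earlier Work

#### 1.3.1 Existence Results

Schatzman [23] constructed energy-conserving solutions of (1.2a) in convex sets. Such solutions are used in optimization in [2, 3, 13], but they need not satisfy (1.2b) at corners. Non-elastic shocks appear in optimization dynamics in [4, 17].

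For one smooth constraint, (1.2) was solved by Monteiro Marques [15] for $e=0$ and by Paoli and Schatzman [21] for $e>0$. The latter use a damped penalization closely related to (1.3); see also [22] for corners. For several constraints there are two main results.

- Ballard [5] proved existence and uniqueness for *analytic* data with independent active constraints, at arbitrary angles.
- Paoli [18–20] proved existence for nonanalytic data when the angles are non-obtuse ($e=0$) or right ($e>0$).

Existence with $e=0$ and no angle condition is asserted in [6, 7]. Our results show that this cannot hold in an obtuse wedge if (1.2b) is required at every time. The solvability of (1.2a) alone is not affected.

#### 1.3.2 Known Pathologies

Uniqueness can fail for $C^\infty$ forces, as shown by Bressan [8], Schatzman [23] and Ballard [5]. We borrow from these examples the use of flat forces with shocks accumulating at the initial time.

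Trajectories near a corner generally depend discontinuously on their data [5, 12, 19]. This obstructs compactness proofs, but it does not exclude existence, as Ballard's theorem shows. The unfolding of elastic wedges [12] and the threshold for inelastic collapse [10] are classical.

Bressan and Nguyen [9] proved nonexistence for infinitely many sticky particles, using infinitely many mutually exclusive collisions near the initial time. Our contradiction has a similar logical form, but it involves one particle and two flat walls. We know of no earlier nonexistence result for (1.2) with smooth data.

### 1.4 Overview of the Main Results

**Main assumptions** The force $F:[0,\infty)\times\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is continuous, and Lipschitz in its last two variables uniformly on bounded time intervals. The initial data satisfy $x_0\in C$ and $u_0\in T(x_0)$. We call such forces and data *admissible*.

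For a polyhedron, consider the following condition on each dihedral angle $\theta$:

$$\textbf{(CA)}\qquad\begin{cases}\theta\le\pi/2&\text{if }e=0,\\ \theta=\pi/2&\text{if }0<e<1,\\ \theta\in\{\pi/2,\ \pi/4,\ \pi/6,\dots\}&\text{if }e=1.\end{cases}$$

Theorem 5.2 states that (1.2) is solvable for all admissible forces and data if and only if (CA) holds. If (CA) fails, even local existence fails for some $C^\infty$ force $F(t)$. For $d\ge3$, it also fails for the heavy ball and Nesterov dynamics of some smooth strongly convex function. Thus Paoli's conditions are necessary for $e<1$, and analyticity cannot be weakened to $C^\infty$ in the existence part of Ballard's theorem. For instance, the problem of three equal beads on a line ($\theta=\pi/3$) is solvable for all smooth forces only if $e=0$.

Necessity follows from Theorem 4.1, which is not specific to (1.2b). It concerns every continuous, positively homogeneous corner rule that does not increase the speed. At an angle other than $\pi/2$, such a rule can be solvable for all smooth forces only if an exact hit has the same outcome as a generic near miss on either side. At an obtuse angle, no rule has this property.

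Theorem 5.1 treats the stiff limit in an arbitrary closed convex set with nonempty interior. Cluster points exist and solve (1.2a). Their shocks are inelastic at smooth boundary points and at non-obtuse polyhedral corners.

The idea behind nonexistence is the following. We build a reference path that hits the corner infinitely often as $t\downarrow0$, and each time leaves as if it had narrowly missed it. A solution that once leaves the corner differently is steered into narrow misses at all later visits, so this can happen at most once. Before that, a stability estimate forces the solution to coincide with the reference path. But then it hits the corner exactly and must leave differently.

### 1.5 Organization of the Paper

Section 2 defines solutions. Section 3 studies motions in a planar wedge. Section 4 proves nonexistence. Section 5 treats the stiff limit and the characterization. Some proofs are collected in the Appendix.

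## 2 Notions of Solutions and Basic Tools

### 2.1 Motions and Solutions

A *reaction* along a continuous path $x:[0,T]\to C$ is a vector measure $r$ whose density $dr/d|r|$ belongs to $N(x(t))$ for $|r|$-a.e. $t$. Equivalently,

$$\int\langle c-x,dr\rangle\le0\quad\text{for every continuous }c:[0,T]\to C.\tag{2.1}$$

**Definition 2.1** A *motion* is a Lipschitz path $x:[0,T]\to C$ such that $\dot x$ has bounded variation and $F(t,x,\dot x)\,dt-d\dot x$ is a reaction on $(0,T)$. It starts from $(x_0,u_0)$ if $x(0)=x_0$ and $\dot x^+(0)=u_0$. It is a *solution* of (1.2) if (1.2b) holds at every $t\in(0,T)$.

At a continuity time of $\dot x$, the path is differentiable, so

$$\langle\dot x(t),\nu\rangle=0\quad\text{for all }\nu\in N(x(t)).\tag{2.2}$$

Apply the chain rule for functions of bounded variation [1, Theorem 3.96] to $|\dot x|^2$. By (2.2), every motion with $|\dot x^+|\le|\dot x^-|$ satisfies

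$$|\dot x^+(t)|\le|\dot x^+(s)|+\int_s^t|F|\qquad(s\le t).\tag{2.3}$$

### 2.2 Compactness and Geometry

**Lemma 2.1** *Let $x_j:[0,T]\to C$ be equi-Lipschitz, with $x_j(0)=x_0$. Let*

$$w_j(t)=u_0+\varphi_j(t)-r_j([0,t])$$

*be uniformly bounded, where $r_j$ is a reaction along $x_j$. Assume that the $\varphi_j$ are right-continuous, vanish at $0$ and have uniformly bounded variation, and that $\varphi_j-\int_0^{\cdot}F(s,x_j,w_j)\,ds\to0$ uniformly.*

*(i) The masses $|r_j|([0,T])$ are bounded.*

*(ii) Suppose also that $\int_0^t(w_j-\dot x_j)\to0$ for every $t$. Then, along a subsequence, $x_j\to x$ uniformly and $w_j\to\dot x$ a.e., where $x$ is a motion. If $|\dot x^+(0)|\le|u_0|$, then $\dot x^+(0)=u_0$.*

*Proof* See Appendix A.1. □

The next fact is classical; see [11].

**Lemma 2.2** *Let $C$ be a polyhedron without obtuse dihedral angles. At every point, the outer normals of the active facets are linearly independent and have pairwise nonpositive inner products. In particular, any two of these facets meet in a ridge.*

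*Proof* See Appendix A.2. □

## 3 Preparatory Results in a Wedge

### 3.1 Corner Rules and One-Sided Outcomes

Let $n_1,n_2$ be independent unit vectors of $\mathbb R^2$, and write $[z]_i=\langle z,n_i\rangle$. The wedge

$$W=\{z:[z]_1\le0,\ [z]_2\le0\}$$

has an opening angle $\theta\in(0,\pi)$. Its face $i$ is the half-line $W\cap n_i^\perp$, spanned by a unit vector $d_i$. The *open* face excludes the origin. Set

$$c=\langle n_1,n_2\rangle=-\cos\theta,\qquad k=(1+e)c,\qquad R_iv=v-(1+e)[v]_in_i.$$

**Definition 3.1** A *corner rule* is a continuous, positively homogeneous map $\Gamma:-W\to W$ with $|\Gamma(v)|\le|v|$. A *$\Gamma$-solution* is a motion $x=(z,s)$ in $W\times\mathbb R^{d-2}$ such that $\dot z^+=R_i\dot z^-$ when $z$ is on the open face $i$, and $\dot z^+=\Gamma(\dot z^-)$ when $z=0$.

The law (1.2b) is of this kind. Estimate (2.3) applies to the component $z$ of any $\Gamma$-solution.

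Suppose that a free particle with velocity $v\in-\operatorname{int}W$ meets face 1 first. It then bounces alternately on the two faces. Its successive incoming normal velocities are

$$y_0=[v]_1,\qquad y_1=[v]_2-k[v]_1,\qquad y_{j+1}=-ky_j-ey_{j-1},\tag{3.1}$$

as long as these are positive. Assume $c\ne0$. There are two cases.

- **Collapsing case:** $c<0$ and $k^2\ge4e$. This forces $e<1$. We set $M_1=M_2=0$ and call every $v\in-\operatorname{int}W$ *generic*.
- **Finite case:** all other parameters. There is a first index $m$ with $y_m\le0$. Indeed, $m\le2$ if $c>0$, and the recurrence has nonreal characteristic roots if $c<0$. Let $M_1=\cdots R_2R_1$, with $m$ factors, and define $M_2$ by exchanging the faces. We call $v$ *generic* if the terminating value is strictly negative for both orders.

Each $y_j$ is a nonzero linear form in $v$. Hence generic vectors are dense in $-W$, and $M_1,M_2$ are locally constant near them. The vectors $M_1v,M_2v\in W$ are the *one-sided outcomes* of $v$.

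### 3.2 Motions Under a Force Pointing into the Wedge

In this subsection, $z$ is a planar $\Gamma$-solution whose force takes values in a compact convex set $Q\subset\operatorname{int}W$.

**Lemma 3.1** *There is $c_Q>0$ such that, for $s\le t$,*

$$\operatorname{dist}(\dot z^+(t),W)\le\max\{0,\ \operatorname{dist}(\dot z^+(s),W)-c_Q(t-s)\}.$$

*If $\dot z^+(s)\in W$, then $z(t)\in\operatorname{int}W$ for all $t>s$.*

*Proof* Let $W^\circ$ be the polar cone and $H=\frac12\operatorname{dist}(\cdot,W)^2$, so that $\nabla H=P_{W^\circ}$. If $[u]_i\ge0$ and $a\in W$, then

$$|R_iu-a|^2-|u-a|^2=(1+e)[u]_i\big((e-1)[u]_i+2[a]_i\big)\le0.$$

Thus a shock on a face does not increase $H(\dot z)$. After a shock at the corner, $H(\dot z)=0$.

At continuity times, (2.2) gives $\langle P_{W^\circ}\dot z,\nu\rangle=-\langle P_W\dot z,\nu\rangle\ge0$ for every normal $\nu$. So the nonatomic part of the reaction does not increase $H(\dot z)$ either. Finally, there is $c_Q>0$ with $\langle\nu,f\rangle\le-c_Q|\nu|$ for all $\nu\in W^\circ$ and $f\in Q$. The chain rule yields $dH\le-c_Q\sqrt{2H}\,dt$, which proves the estimate.

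If $\dot z^+(s)\in W$, both functions $[z]_i$ are therefore nonincreasing after $s$. A later contact would give an interval on which the set of active faces is constant and nonempty. If only face $i$ is active there, then $0=d[\dot z]_i\le[F]_i\,dt<0$. If both are active, the integral of $F$ over this interval lies in $W^\circ\cap\operatorname{int}W$, which is empty. Both cases are impossible. □

**Lemma 3.2** *Let $c\ne0$ and let $v$ be generic. There are $K,\varepsilon_0>0$ with the following property. Suppose that $z(t_1)$ is on the open face $i$, that*

$$\rho:=|z(t_1)|\le\varepsilon_0,\qquad|\dot z^-(t_1)-v|\le\varepsilon_0,$$

*and that $z$ is defined beyond $t_1+K\rho$. Then, for some $t_2\in[t_1,t_1+K\rho]$,*

$$\dot z^+(t_2)\in W,\qquad|\dot z^+(t_2)-M_i\dot z^-(t_1)|\le K\rho.$$

*Proof* After a shock on the open face $j$, we have $[\dot z]_j\le0$ and $[F]_j<0$. So $[z]_j$ strictly decreases, and the next contact, if any, is on the other open face.

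*Finite case.* We follow the finite sequence (3.1), starting with face $i$. After each shock, the particle is within $O(\rho)$ of the corner. Its velocity differs by $O(\rho)$ from the corresponding force-free iterate of $\dot z^-(t_1)$. If the next $y_j$ is positive, the particle reaches the other face in time $O(\rho)$. If it is negative, the velocity lies in $W$. This proves the claim by induction.

*Collapsing case.* If the contacts accumulate at a time $t_*$, then $z(t_*)=0$. Also $\dot z^-(t_*)=0$, since each $[\dot z]_j$ is nonnegative before, and nonpositive after, every shock on face $j$. By Lemma 3.1, there is then no later contact. Hence the only reactions are the shocks $R_1$ and $R_2$.

Put $q=\sqrt e<1$, so that $|k|\ge2q$, and define

$$A(u)=[u]_1+q[u]_2,\qquad B(u)=[u]_2+q[u]_1,\qquad\psi=\max\{0,-A,-B\}.$$

If $[u]_1\ge0$, then

$$A(R_1u)=q\big([u]_2+(|k|-q)[u]_1\big)\ge qB(u),\qquad B(R_1u)=[u]_2+(|k|-q^3)[u]_1\ge B(u).$$

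By symmetry, $\psi(R_ju)\le\psi(u)$ whenever $[u]_j\ge0$.

We apply this to $\dot z(t)$ and to $U_s(t)=z(t)+(s-t)\dot z(t)$, for $t\le s$. At a shock on face $j$, each of these vectors has nonnegative $j$th component and is multiplied by $R_j$. Between shocks, their derivatives are $F$ and $(s-t)F$. Just before $t_1$, both vectors have nonnegative components, provided that $s\ge s_0:=t_1+K_0\rho$ with $K_0$ large. Since $U_s(s)=z(s)$, we obtain

$$\psi(\dot z(s))=O(\rho),\qquad\psi(z(s))=O(\rho^2)\qquad(s_0\le s\le s_0+\rho).$$

As $z(s)\in W$, the second bound gives $|z(s)|=O(\rho^2)$. The forms $A,B$ are independent, and $|A|+|B|\le A+B+4\psi$. Integrating this inequality along $\dot z$ gives

$$\int_{s_0}^{s_0+\rho}|\dot z|=O(\rho^2).$$

So the speed is $O(\rho)$ at some time of this interval. By Lemma 3.1, the velocity enters $W$ after a further time $O(\rho)$. By (2.3), it is then still $O(\rho)$. □

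### 3.3 A Family of Linear Maps

Shocks on the open faces will act on small velocity errors through the maps

$$S_i(\lambda)=I+(\lambda-1)n_in_i^\top.$$

**Lemma 3.3** *If $c\ne0$, every invertible $2\times2$ matrix is a finite product of matrices $S_i(\lambda)$ with $i\in\{1,2\}$ and $\lambda<0$.*

*Proof* Since $S_i(\lambda)S_i(\lambda')=S_i(\lambda\lambda')$, these products form a group. It contains $\exp(tn_in_i^\top)$ for all real $t$. Hence it contains the connected Lie subgroup whose Lie algebra is generated by $n_1n_1^\top$ and $n_2n_2^\top$.

The commutator of these two matrices is $c(n_1n_2^\top-n_2n_1^\top)$, which is nonzero and skew. Its repeated commutators with $n_1n_1^\top$ span the traceless symmetric matrices. Since $n_1n_1^\top$ has trace one, the Lie algebra consists of all $2\times2$ matrices. The group therefore contains every matrix of positive determinant. It also contains $S_1(-1)$, whose determinant is negative. □

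## 4 Nonexistence of Solutions

### 4.1 The Main Nonexistence Result

**Theorem 4.1** *Let $\theta\ne\pi/2$ and $e\in[0,1]$, and let $\Gamma$ be a corner rule. Assume that $\Gamma(v)$, $M_1v$ and $M_2v$ are not all equal for some generic $v$.*

*(a) There is $G\in C^\infty(\mathbb R;\mathbb R^2)$, vanishing for $t\le0$, such that no $\Gamma$-solution with $F=(G(t),0)$ starts from $(0,0)$, on any time interval.*

*(b) Let $d\ge3$ and $\alpha\in C^\infty([0,\infty))$, and let $u_0$ be the unit vector along the first coordinate of the ridge $\{0\}\times\mathbb R^{d-2}$. There is $g\in C^\infty(\mathbb R^d)$ with $\frac12I\preceq\nabla^2g\preceq2I$ such that no $\Gamma$-solution with $F=-\alpha(t)\dot x-\nabla g(x)$ starts from $(0,u_0)$, on any time interval.*

We prove both parts together. Set $\alpha=0$ and $\mu=0$ in case (a), and $\mu=1$ in case (b).

### 4.2 Construction of the Force

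#### 4.2.1 Two Cones of Errors

Write $a_0=\Gamma(v)$ and $a_i=M_iv$. Number the faces so that $|a_1-a_0|\ge|a_2-a_0|$. Then $a_1\ne a_0$, and the linear form $\ell=\langle a_0-a_1,\cdot\rangle$ satisfies

$$\ell(a_j-a_1)>0\quad\text{whenever }a_j\ne a_1.\tag{4.1}$$

Choose $f\in\operatorname{int}W$ such that

$$v':=M_1v+(I-M_1)f\ne0.$$

This is possible, because this affine function of $f$ is nonzero at $f=v$. Perturb $\ell$ so that (4.1) persists and $\ell(v')\ne0$. Let $\sigma$ be the sign of $\ell(v')$.

Write $\delta=(\delta_z,\delta_s)$ for vectors of $\mathbb R^2\times\mathbb R^{d-2}$. For small $c_0>0$, the open cone

$$\mathcal K_{\rm out}=\{\delta:\ell(\delta_z)>c_0|\delta|\}$$

contains $(\sigma v',0)$ and every nonzero vector $(a_j-a_1,0)$.

Let $\beta>0$ be small. Its size is fixed in §4.3.3, in terms of the preceding data only. Put

$$b=\sigma v+\beta d_1,\qquad\mathcal K_{\rm in}=\{\lambda((b,0)+\iota):\lambda>0,\ |\iota|<\beta^2\}.$$

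Take $\Lambda>2/(c_0\beta^2)$ such that the planar map $Lu=u+\Lambda\ell(u)b$ is invertible. Then $L\oplus I$ maps $\mathcal K_{\rm out}$ into $\mathcal K_{\rm in}$, with $|\iota|<\beta^2/2$. By Lemma 3.3,

$$L=S_{i_p}(\lambda_p)\cdots S_{i_1}(\lambda_1),\qquad\lambda_j<0.\tag{4.2}$$

#### 4.2.2 Templates

We use one *corner template* and $p$ *face templates*. Each is a continuous curve $Z:[0,\infty)\to W$, smooth on both sides of $\tau=1$, with $Z'(1^-)=V$ and $Z'(1^+)=MV$. Its acceleration is a constant $\phi$ for $0<|\tau-1|\le\eta$, where $\eta<1/4$ is small. The data are as follows.

| Template | $Z(1)$ | $V$ | $M$ | $\phi$ |
|---|---|---|---|---|
| corner | $0$ | $v$ | $M_1$ | $f$ |
| face, for a factor $S_i(\lambda)$ of (4.2) | $d_i$ | $n_i+K_1d_i$ | $R_i$ | $\frac{\lambda+e}{1+e}n_i$ |

Here $K_1$ is so large that $[R_iV]_{3-i}<0$. In all cases, $Z'\in\operatorname{int}W$ just after $\tau=1$. For a face template with $e=0$, this uses $\lambda<0$.

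Let $b_0$ be the unit bisector of $W$. Using cutoffs and the convexity of $\operatorname{int}W$, we extend the two parabolic arcs so that:

- **(T1)** $Z=0$ on $[0,1/4]$, and $Z'=\gamma b_0$ on $[0,1/2]$ with $\gamma$ nondecreasing;
- **(T2)** $Z\in\operatorname{int}W$ on $[1/2,1)$, and $Z'\in\operatorname{int}W$ on $(1,\infty)$;
- **(T3)** $Z''=0$ on $[2,\infty)$, and for the corner template $Z''\in W$ on $(1,\infty)$.

#### 4.2.3 The Reference Path

For $n\ge8$, let $t_n=1/n!$ and $A_n=\exp(-n!)$. *Stage $n$* is the interval $[2t_{n+1},2t_n]$, so time increases as $n$ decreases. We assign templates to stages periodically. In the order of time, each corner stage is followed by the face stages for $S_{i_1}(\lambda_1),\dots,S_{i_p}(\lambda_p)$, and then by the next corner stage.

Let $Z$ be the template of stage $n$. On each side of $\tau=1$, solve

$$Y''+t_n\alpha(t_n\tau)Y'+\mu t_n^2Y=\phi,\qquad Y(1)=Z(1),\quad Y'(1^\pm)=Z'(1^\pm).$$

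Set $Z_n=Z+\chi_0(Y-Z)$, where $\chi_0$ is a fixed smooth cutoff supported in $(1-\eta,1+\eta)$ and equal to one near $1$. As $n\to\infty$, the difference $Z_n-Z$ tends to zero with all its derivatives, on each side of $1$.

Let $\chi$ be smooth, equal to one on $[0,1/2]$ and to zero on $[3/4,\infty)$. Define

$$\bar z(t)=\sum_{n\ge8}A_nt_n\,Z_n(t/t_n)\,\chi(t/t_{n-1}),\qquad G=\ddot{\bar z}+\alpha\dot{\bar z}+\mu\bar z\quad(t\ne t_n).$$

On stage $n$, only the terms $n$ and $n+1$ contribute. Near $t_n$, only the term $n$ does, and $G=A_n\phi/t_n$ on both sides. So $G$ extends smoothly across $t_n$ and is constant near it.

Since $A_n=\exp(-1/t_n)$, all derivatives of $\bar z$ and $G$, taken off the times $t_n$, tend to zero as $t\downarrow0$. Extending $G$ by zero to $t\le0$ gives a $C^\infty$ function.

In case (a), set $\bar x=(\bar z,0)$.

In case (b), let $\bar s$ solve $\ddot{\bar s}+\alpha\dot{\bar s}+\bar s=0$ with $\bar s(0)=0$ and $\dot{\bar s}(0)=1$. Set $\bar x=(\bar z,\bar s,0,\dots,0)$. For small $t\ge0$, define $\widetilde G$ and $\widetilde h$ by

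$$\widetilde G(\bar s(t))=G(t),\qquad\widetilde h'(\bar s(t))=\langle\widetilde G'(\bar s(t)),\bar z(t)\rangle,$$

and let both vanish for nonpositive arguments. They are smooth and flat at $0$. For $\widetilde h$, this uses that $\widetilde G'$ vanishes near the points where $\bar z$ is not smooth. Put

$$g(x)=\tfrac12|x|^2+\chi_1(x)\big(\widetilde h(s_1)-\langle\widetilde G(s_1),z\rangle\big),$$

where $\chi_1$ is a cutoff equal to one near $0$. By flatness, rescaling $\chi_1$ to a small ball gives the required bounds on $\nabla^2g$.

In both cases, $\bar x$ has the prescribed initial data, and

$$\ddot{\bar x}=F(t,\bar x,\dot{\bar x})\quad\text{for all small }t\notin\{t_n\}.\tag{4.3}$$

### 4.3 Proof of Theorem 4.1

Suppose that $x=(z,s)$ is a $\Gamma$-solution with these initial data. Set

$$y=x-\bar x,\qquad\Delta_n=\dot y(2t_n),\qquad D_n=|\Delta_n|+\frac{|y(2t_n)|}{t_n}.$$

The difference of the forces, $E=F(t,x,\dot x)-F(t,\bar x,\dot{\bar x})$, satisfies $|E|=O(|y|+|\dot y|)$. Below, $o(\cdot)$ refers to $n\to\infty$. In the *units of stage $n$*, time is $\tau=t/t_n$, velocities are divided by $A_n$, and positions are divided by $A_nt_n$.

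#### 4.3.1 The Solution Follows Each Template up to the Shock

By (2.3), $|\dot z(t)|\le\int_0^t(|\ddot{\bar z}|+|E|)$, where $\ddot{\bar z}$ denotes the pointwise derivative. The component $y_s$ feels no reaction, so $|\dot y_s(t)|\le\int_0^t|E|$. Gronwall's lemma gives

$$\sup_{t\le t_{n-1}/4}|\dot y(t)|=O(A_n),\qquad D_n=O(A_n).\tag{4.4}$$

We now use the units of stage $n$. By (4.3) and (4.4), the force on $z$ is $Z''+o(1)$, and $z,z'=o(1)$ at $\tau=1/4$.

Reactions do not decrease $\langle z',b_0\rangle$. On $[1/4,1/2]$, we therefore have $\langle z',b_0\rangle\ge\gamma-o(1)$, while $|z'|\le\gamma+o(1)$ by (2.3). Hence $z'=Z'+o(1)$ there.

By (T2), $z$ then follows $Z$ within $o(1)$, in position and velocity, until its first contact after $\tau=1/2$. Since $V$ is transversal, this contact occurs, at a time $\tau_1=1+o(1)$.

*In a face stage*, the contact is on the prescribed open face. It is followed by free flight up to $\tau=2$, still within $o(1)$ of $Z$. For $e=0$, the particle leaves the face because $[\phi]_i<0$.

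*In a corner stage*, set $j=0$ if $z(\tau_1)=0$, and otherwise let $j$ be the index of the open face that is hit. By the continuity and homogeneity of $\Gamma$, or by Lemma 3.2, there is $\tau_2=1+o(1)$ with

$$z'(\tau_2^+)=a_j+o(1),\qquad z'(\tau_2^+)\in W.$$

Lemma 3.1 excludes further contact up to $\tau=1+\eta$. At that time $z'=a_j+\eta f+o(1)$. By (T3), the velocity then stays in $\operatorname{int}W$ up to $\tau=2$. In the original units,

$$\Delta_n=A_n\big((a_j-a_1,0)+o(1)\big).\tag{4.5}$$

We call a corner stage *exceptional* if $a_j\ne a_1$. All other stages, including the face stages, are *ordinary*. An exact hit of the corner is exceptional.

We have also shown that, for every large $n$,

$$z(2t_n)\in\operatorname{int}W,\quad\text{and}\quad\dot z(2t_n)/A_n\text{ lies in a fixed compact subset of }\operatorname{int}W.\tag{4.6}$$

#### 4.3.2 Propagation of the Error in an Ordinary Stage

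As long as both paths are free of shocks after $2t_{n+1}$, we have $\ddot y=E$. Hence $\dot y=\Delta_{n+1}+o(D_{n+1})$ within stage $n$. For $t\le t_n/2$, this gives

$$\dot z(t)=\dot z(2t_{n+1})+A_n\gamma(t/t_n)b_0+o(A_{n+1}).$$

By (4.6), this velocity lies in $\operatorname{int}W$. So $\tau_1$ is the first contact of the whole stage.

Put $\delta=\Delta_{n+1}/A_n$ and $\varepsilon=D_{n+1}/A_n=o(1)$. In the units of stage $n$, up to the time $\min\{1,\tau_1\}$,

$$y'=\delta+o(\varepsilon),\qquad y=\tau\delta+o(\varepsilon).\tag{4.7}$$

Let $h=\tau_1-1$. Then $z(\tau_1)=Z(1)+hV+\delta_z+o(\varepsilon+|h|)$. If this point is on face $i$, transversality gives

$$h=-\frac{[\delta_z]_i}{[V]_i}+o(\varepsilon),\qquad z(\tau_1)=Z(1)+hV+\delta_z+o(\varepsilon),\tag{4.8}$$

and $z'(\tau_1^-)=V+\delta_z+h\phi+o(\varepsilon)$. So far, the stage may be ordinary or exceptional.

Now assume that it is ordinary. In a face stage, set $\rho=0$ and $\tau_2=\tau_1$. In a corner stage, set $\rho=|z(\tau_1)|$ and let $M$ stand for $M_j$. Then $MV=Z'(1^+)$ in both cases. At $\tau_3=\max\{1,\tau_2\}$, the shock law or Lemma 3.2 gives

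$$z'(\tau_3^+)=M(V+\delta_z+h\phi)+(\tau_3-\tau_1)\phi+O(\rho)+o(\varepsilon),$$

$$\bar z'(\tau_3^+)=MV+(\tau_3-1)\phi+o(\varepsilon).$$

The interval from $\min\{1,\tau_1\}$ to $\tau_3$ has length $O(|\delta|)+o(\varepsilon)$. Across it, $y$ changes by at most this order, and $y_s'$ changes by $o(\varepsilon)$. Afterwards, both paths are in free flight. Subtracting the last two formulas, we obtain

$$\frac{\Delta_n}{A_n}=\big(M\delta_z+h(M-I)\phi+O(\rho),\ \delta_s\big)+o(\varepsilon),\tag{4.9}$$

$$D_n\le K_2|\Delta_{n+1}|+o(D_{n+1}),\tag{4.10}$$

with $K_2$ independent of $n$.

In a face stage, $[V]_i=1$ and $(R_i-I)\phi=-(\lambda+e)n_i$. Thus (4.8) and (4.9) become

$$\Delta_n=(S_i(\lambda)\oplus I)\Delta_{n+1}+o(D_{n+1}).\tag{4.11}$$

#### 4.3.3 At Most One Early Stage Is Exceptional

Call a corner stage $n$ *directed* if

$$\Delta_n\in\mathcal K_{\rm out},\qquad D_n\le K_3|\Delta_n|.$$

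By (4.4) and (4.5), we can fix $K_3$ so that every exceptional stage of large index is directed. We claim that, for large indices, the corner stage following a directed stage is ordinary and directed.

Apply (4.10) and (4.11) through the $p$ face stages. Their matrices are invertible, so $D$ remains comparable to $|\Delta|$. By (4.2), the error at their end is $(L\oplus I)\Delta_n+o(|\Delta_n|)$, which lies in $\mathcal K_{\rm in}$.

In the units of the next corner stage, we thus have

$$\delta=\lambda\big((\sigma v+\beta d_1,0)+\iota\big),\qquad\lambda>0,\quad|\iota|<\beta^2,\quad\varepsilon=O(\lambda).$$

For large $n$, (4.8) gives

$$z(\tau_1)=(h+\lambda\sigma)v+\lambda\beta d_1+O(\lambda\beta^2).$$

The inequality $[z(\tau_1)]_1\le0$ implies $h+\lambda\sigma\le O(\lambda\beta^2)$. Since $[d_1]_2<0$, it follows that $[z(\tau_1)]_2<0$ if $\beta$ is small. So the contact is on the open face 1, and the stage is ordinary.

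Moreover, $h=-\lambda\sigma+O(\lambda\beta^2)$ and $\rho=O(\lambda\beta)$. By (4.9), the new error is

$$\lambda\big((\sigma v',0)+O(\beta)+o(1)\big).$$

The constants in these $O(\beta)$ and $O(\beta^2)$ terms depend only on $W$, $e$, $v$ and $f$. We could therefore fix $\beta$ in §4.2.1 so small that the new error lies in $\mathcal K_{\rm out}$ and has norm at least $\lambda|v'|/2$. By (4.10), the new ratio $D/|\Delta|$ is then bounded by a constant that does not depend on $K_3$. Taking $K_3$ larger than this constant proves the claim.

Consequently, there is $n_0$ such that at most one stage of index $n\ge n_0$ is exceptional.

#### 4.3.4 Conclusion

All stages of sufficiently large index are thus ordinary. By (4.10) and (4.4), for large $n$ and every $m$,

$$D_n\le(K_2+1)^mD_{n+m}=O\big((K_2+1)^m\exp(-(n+m)!)\big).$$

Letting $m\to\infty$ gives $D_n=0$ for all large $n$. By (4.8), the solution then hits the corner exactly in every corner stage of large index. These stages are exceptional, which is a contradiction. □

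### 4.4 The Case of an Obtuse Angle

**Corollary 4.1** *If $\theta>\pi/2$, the conclusions of Theorem 4.1 hold for every $e\in[0,1]$ and every corner rule.*

*Proof* Here $k>0$. Take $[v]_1=1$ and $[v]_2>0$ small. By (3.1), $v$ is generic, with $M_1=R_1$ and $M_2=R_1R_2$. In the basis $(n_1,n_2)$, the second coefficient of $v-M_1v$ is zero, while that of $v-M_2v$ is $(1+e)[v]_2$. Hence $M_1v\ne M_2v$. □

For inelastic shocks, the failure is not confined to one initial state.

**Corollary 4.2** *Let $C=W\subset\mathbb R^2$ be obtuse, and let $e=0$ and $R>0$. There is a $C^\infty$ force $F(t)$ for which no solution of (1.2) with $|x_0|,|u_0|\le R$ exists beyond $t=2$.*

*Proof* Let $f_0=K(n_1+n_2)$. Take $F(t)=\chi_2(t)f_0+G(t-2)$, where $G$ comes from Corollary 4.1 and $\chi_2$ decreases smoothly from one on $[0,1]$ to zero on $[2,\infty)$. On $[0,2]$, the energy $\mathcal E=\frac12|\dot x|^2-\chi_2\langle f_0,x\rangle$ is nonnegative and nonincreasing. Also $\mathcal E(0)\le R^2/2+2KR$.

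While $t\le1$, a free flight lasts at most $O(\sqrt{\mathcal E}/K)$. After a landing on face $i$, the quantity $\frac12[\dot x]_i^2-[f_0]_i[x]_i$ is zero and nonincreasing. So the particle slides along this face, and it reaches the corner in time $O(\sqrt{\mathcal E}/K)$.

A shock at the corner stops the particle or sends it along a face. After a slide, it multiplies the speed by $c<1$. Summing a geometric series, we see that the particle is at rest at the corner by a time $O(\sqrt{\mathcal E(0)}/K)$. This time is less than $1$ for large $K$. The particle stays there until $t=2$, and Theorem 4.1(a) excludes any continuation. □

## 5 The Stiff Limit and the Exact Solvability Conditions

### 5.1 The Stiff Limit of the Dynamics Inside the Graph

A boundary point of $C$ is *smooth* if its normal cone is a half-line. It is a *non-obtuse polyhedral point* if, near it, $C$ is given by active linear inequalities whose normals are independent and have pairwise nonpositive inner products.

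**Theorem 5.1** *Let $C$ be closed and convex with nonempty interior, and let the force and data be admissible. Let $x_j$ solve (1.3) with $\kappa_j,\omega_j\to\infty$. On every $[0,T]$, the sequence $(x_j)$ is relatively compact for uniform convergence. Each cluster point $x$ is a motion starting from $(x_0,u_0)$, with $|\dot x^+|\le|\dot x^-|$. Moreover,*

$$\dot x^+(t)=P_{T(x(t))}\dot x^-(t)$$

*at every $t\in(0,T)$ such that $x(t)$ is a smooth or a non-obtuse polyhedral point.*

*Proof* We drop the index $j$ where possible. With $p=w-\kappa\zeta$, system (1.3) gives

$$\dot p=\kappa(\dot x-p)+F,\qquad\dot w=\omega(p-w)+F.\tag{5.1}$$

Let $\Phi$ be convex and $l$-Lipschitz, and let $\eta\in\mathbb R$. By (5.1), almost everywhere,

$$\tfrac{d}{dt}\Phi(p)\le\kappa\big(\Phi(\dot x)-\Phi(p)\big)+l|F|,\qquad\tfrac{d}{dt}\Phi(w)\le\omega\big(\Phi(p)-\Phi(w)\big)+l|F|.$$

Hence, on any interval where $\Phi(\dot x)\le\max\{\Phi(w),\eta\}$ a.e.,

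$$\tfrac{d}{dt}\max\{\Phi(p),\Phi(w),\eta\}\le l|F|.\tag{5.2}$$

*Compactness.* For small $h>0$, we have $x(t)=P_C(x+(1-h(\kappa+\omega))\zeta)$ and

$$x(t+h)=P_C\big(x+(1-h(\kappa+\omega))\zeta+hw\big)+o(h).$$

So $|\dot x|\le|w|$, and (5.2) applies with $\Phi=|\cdot|$ and $\eta=0$. By Gronwall's lemma, $x,\dot x,p,w$ are bounded uniformly in $j$.

By Lemma 2.1(i), the reactions $\kappa\omega\zeta\,dt$ have bounded mass. It follows that $\zeta=(w-p)/\kappa\to0$ uniformly, and that $(\kappa+\omega)\zeta$ and $w-p$ tend to zero in $L^1$. Therefore

$$\int_0^t(w-\dot x)=\zeta(t)+(\kappa+\omega)\int_0^t\zeta\to0.$$

Lemma 2.1(ii) applies to every subsequence. After extraction, $x_j$ converges to a motion $x$, and $p_j,w_j\to\dot x$ a.e. Passing to the limit in (5.2) gives $|\dot x^+|\le|\dot x^-|$ and $|\dot x^+(0)|\le|u_0|$. So the initial condition holds.

Fix $t_0\in(0,T)$ and write $u^\pm=\dot x^\pm(t_0)$. We have $\pm u^\pm\in T(x(t_0))$ and $u^--u^+\in N(x(t_0))$. If the hypothesis of (5.2) holds near $t_0$ for all large $j$, then

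$$\Phi(u^+)\le\max\{\Phi(u^-),\eta\}.\tag{5.3}$$

*Smooth points.* Let $n$ be the unit normal, and take $\Phi=-\langle\cdot,n\rangle$ and $\eta>0$. When $x_j(t)$ is interior, $\dot x_j=w_j$. When it is on the boundary, $\dot x_j$ is orthogonal to a unit normal at $x_j(t)$. This normal is close to $n$ for $t$ near $t_0$ and $j$ large, so $\Phi(\dot x_j)\le\eta$. Letting $\eta\downarrow0$ in (5.3) gives $\langle u^+,n\rangle\ge0$. Hence $\langle u^+,n\rangle=0$, as required.

*Non-obtuse polyhedral points.* Let $n_1,\dots,n_m$ be the active unit normals. Their Gram matrix $\mathsf G$ is positive definite with nonpositive off-diagonal entries. So each principal submatrix has an entrywise nonnegative inverse.

Let $c_i(u)$ be the coefficients, in the basis $(n_i)$, of the projection of $u$ onto their span. Choose $\bar n$ in this span with $\langle\bar n,n_i\rangle=1$ for all $i$. Then $c_i(\bar n)\ge1$. Put $u^*=P_{T(x(t_0))}u^-$ and

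$$\Phi(u)=\min\{a\ge0:\ c_i(u-u^*+a\bar n)\ge0\text{ for all }i\}.$$

This function is convex and Lipschitz, and $\Phi(u^-)=0$.

For a.e. $t$ near $t_0$, let $I$ be the set of constraints active at $x_j(t)$. Then $\dot x_j\perp n_i$ for $i\in I$. Also, $w_j-\dot x_j=\dot\zeta_j+(\kappa_j+\omega_j)\zeta_j$ lies in the span of these $n_i$.

Put $a=\Phi(w_j)$ and $\gamma_i=c_i(\dot x_j-u^*+a\bar n)$. For $i\notin I$, we have $\gamma_i\ge0$. For $i\in I$,

$$(\mathsf G\gamma)_i=a-\langle u^*,n_i\rangle\ge0.$$

Thus $\mathsf G_{II}\gamma_I\ge0$, and so $\gamma_I\ge0$. This proves $\Phi(\dot x_j)\le\Phi(w_j)$. By (5.3), $\Phi(u^+)=0$.

Write $u^--u^*=\sum\lambda_in_i$ and $u^+-u^*=\sum\lambda_i'n_i$. We have $\lambda_i'\ge0$ because $\Phi(u^+)=0$, and $\lambda_i'\le\lambda_i$ because $u^--u^+$ is normal. If $\lambda_i'>0$, then $\lambda_i>0$, and hence $\langle u^*,n_i\rangle=0$. Therefore

$$|u^+-u^*|^2=\sum_i\lambda_i'\langle u^+,n_i\rangle\le0.\qquad\square$$

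### 5.2 The Characterization

**Theorem 5.2** *Let $C\subset\mathbb R^d$ be a convex polyhedron with nonempty interior, and let $e\in[0,1]$. The following are equivalent.*

*(i) Every dihedral angle of $C$ satisfies (CA).*

*(ii) For all admissible forces and data, (1.2) has a solution on every $[0,T]$.*

*(iii) For every $C^\infty$ force $F(t)$ and all admissible data, (1.2) has a solution on some $[0,T]$ with $T>0$.*

*If $d\ge3$ and $\alpha\in C^\infty([0,\infty))$ is fixed, they are also equivalent to:*

*(iv) For every $g\in C^\infty$ with $\frac12I\preceq\nabla^2g\preceq2I$ and all admissible data, (1.2) with $F=-\alpha(t)\dot x-\nabla g(x)$ has a solution on some $[0,T]$ with $T>0$.*

*Proof* Assume (i). For $e=0$, statement (ii) follows from Lemma 2.2 and Theorem 5.1. For $e>0$, it is proved in Appendix A.3. Apart from the angles $\pi/4,\pi/6,\dots$ at $e=1$, this implication is due to Paoli [18–20]. Clearly, (ii) implies (iii) and (iv).

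Conversely, assume (iii) or (iv). Near a relative interior point of a ridge, $C$ coincides with $W\times\mathbb R^{d-2}$, and (1.2b) defines a corner rule $\Gamma$. A right angle always satisfies (CA), and Corollary 4.1 excludes obtuse angles. So let $\theta<\pi/2$.

Then $-W\subset W^\circ$, and hence $\Gamma(v)=-ev$. By Theorem 4.1,

$$M_1v=-ev\quad\text{for every generic }v.$$

In the collapsing case, this gives $e=0$, and (CA) holds.

In the finite case, $e>0$. Since $M_1$ is locally constant, $M_1=-eI$. If $M_1$ has $m$ factors, taking determinants gives $(-e)^m=e^2$.

If $e<1$, then $m=2$. But $[R_2R_1v]_2=-e([v]_2-k[v]_1)$, which forces $k=0$. This contradicts $\theta<\pi/2$.

So $e=1$ and $m$ is even. Here $k=-2\cos\theta$, and (3.1) extends backwards with $y_{-1}=-[v]_2<0$. Hence $y_j$ is a positive multiple of $\sin(j\theta+\varphi)$ for some $\varphi\in(0,\theta)$. The first nonpositive term has index $m$, so $|m\theta-\pi|<\theta$. On the other hand, $M_1=(R_2R_1)^{m/2}$ is a rotation by $\pm m\theta$, and it equals $-I$. Therefore $\theta=\pi/m$ with $m$ even. □

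**Corollary 5.1** *Let $C$ be a convex polyhedron with nonempty interior. The cluster points in Theorem 5.1 solve (1.2) with $e=0$, for all admissible forces and data, if and only if $C$ has no obtuse dihedral angle. At an obtuse ridge, for every corner rule, there are a $C^\infty$ force and admissible data for which no cluster point obeys this rule.*

*Proof* The non-obtuse case follows from Lemma 2.2 and Theorem 5.1. In general, cluster points obey the inelastic law on the open facets, by Theorem 5.1. A cluster point that obeyed the given rule would thus be a $\Gamma$-solution near the ridge. Corollary 4.1 excludes this for a suitable force. □

### 5.3 Perspectives

Our counterexamples use flat forces, and Ballard's theorem shows that they cannot be analytic. We make no claim of uniqueness under (CA). The characterization is proved for polyhedra only. It remains to extend it to curved constraints, and to describe the set of outgoing velocities that the stiff limit of (1.3) produces at an obtuse corner.

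## A Appendix

### A.1 Proof of Lemma 2.1

Let $C$ contain the ball of center $c$ and radius $\varrho$. Then $\langle x-c,\nu\rangle\ge\varrho|\nu|$ for $\nu\in N(x)$. Integrating by parts,

$$\varrho\,|r_j|([0,T])\le\int\langle x_j-c,d\varphi_j\rangle+\langle x_0-c,u_0\rangle-\langle x_j(T)-c,w_j(T)\rangle+\int_0^T\langle\dot x_j,w_j\rangle.$$

The right side is bounded, which proves (i).

By the theorems of Ascoli and Helly, we may assume that $x_j\to x$ uniformly, that $w_j$ converges pointwise to a function of bounded variation, and that $r_j\to r$ weakly as measures. Under the hypothesis of (ii), the limit of $w_j$ equals $\dot x$ a.e. Dominated convergence gives

$$\dot x(t)=u_0+\int_0^tF(s,x,\dot x)\,ds-r([0,t])\quad\text{a.e.}$$

Inequality (2.1) passes to the limit, so $x$ is a motion.

Finally, $\dot x^+(0)=u_0-\nu$ with $\nu\in N(x_0)$. Since $u_0\in T(x_0)$, we have $|\dot x^+(0)|^2\ge|u_0|^2+|\nu|^2$. This proves the last assertion. □

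### A.2 Proof of Lemma 2.2

Within its hyperplane, facet $i$ is cut out by the inequalities of the facets that meet it in a ridge. Their normals satisfy $\langle n_i,n_l\rangle\le0$. Hence the projection $x+tn_i$, $t\ge0$, of any $x\in C$ onto this hyperplane belongs to facet $i$. Taking $x$ in facet $j$ but not in facet $i$ gives $\langle n_i,n_j\rangle\le0$.

Write a linear relation among active normals as $\sum_I\lambda_in_i=\sum_J\lambda_jn_j=:\nu$, with disjoint index sets and positive coefficients. Then $|\nu|^2\le0$. But a direction pointing to an interior point of $C$ has a negative inner product with every active normal. So $I$ and $J$ are empty. □

### A.3 Existence Under (CA) When $e>0$

*Structure of the corners.* By Lemma 2.2, the inner product of two active unit normals is $-\cos\theta$ for a dihedral angle $\theta$. If $e<1$, it is zero. If $e=1$, it is zero or at most $-1/\sqrt2$.

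If $n_1$ were orthogonal to neither $n_2$ nor $n_3$, we would have $|n_1+(n_2+n_3)/\sqrt2|^2\le0$, contradicting independence. So each tangent cone is an orthogonal product of a subspace, of half-lines and, if $e=1$, of wedges of angle $\pi/(2m)$.

The reflections in the faces of such a wedge generate a finite group containing $-I$. Every orbit of this group meets the closed wedge exactly once. The law (1.2b) reads $u^+=-eu^-$ in each half-line or wedge factor.

*Approximation.* Let $h>0$. We construct a piecewise linear path $x_h$ starting from $(x_0,u_0)$. At each time $jh$, we add the kick $\int_{(j-1)h}^{jh}F(t,x_h,\dot x_h)\,dt$ to its velocity. Whenever an active facet has $\langle\dot x_h,n_i\rangle>0$, we multiply this normal component by $-e$, and we repeat until the velocity is tangent to $C$.

By the product structure, this repetition terminates. Collisions do not accumulate between kicks either. Indeed, near a limit point, each half-line factor allows one collision, and each wedge factor allows finitely many, by unfolding.

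Reflections do not increase the speed, so the velocities are bounded by Gronwall's lemma. Lemma 2.1, with $w_h=\dot x_h$, gives a limit motion $x$ starting from $(x_0,u_0)$ as $h\to0$ along a sequence.

*The shock law.* Fix $t_0\in(0,T)$ and a half-line or wedge factor of $T(x(t_0))$. Let $u^\pm$ be the components of $\dot x^\pm(t_0)$ in this factor. Take times $s<t_0<t$, close to $t_0$, at which the velocities converge. The kicks in $[s,t]$ have total size $O(t-s+h)$. We let $h\to0$ and then $s,t\to t_0$.

- If $u^-=0$, the speed in this factor stays small. So $u^+=0$.
- In a half-line factor with $u^-\ne0$, the approximate velocity is close to $u^-$ until its first reflection. Afterwards it is close to $-eu^-$, and no further reflection occurs. Hence $u^+\in\{u^-,-eu^-\}$, and feasibility gives $u^+=-eu^-$.
- In a wedge factor, reflections preserve the distance to the orbit of $u^-$. So $u^+$ belongs to this orbit and to the wedge. The same holds for $-u^-$, and hence $u^+=-u^-$.

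There is no jump in the subspace factor. Thus (1.2b) holds. □
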